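# How Much History Does Incremental Learning from Demonstration (LfD) Need? A Memory Complexity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**: Incremental LfD has been analyzed for learners that keep every earlier demonstration and for learners that keep only their current policy. We ask how much a learner must keep if it is never to contradict an earlier demonstration. Suppose that the demonstrations agree with an unknown policy having $t$ transitions, each triggered by at most $k$ of $n$ features, where $t$ and $k$ are fixed. We show that recalling the demonstrations, in any representation, takes $\Theta(n^{\min(t,k)})$ bits. With one or two actions, producing a policy within the teacher's size limits takes $\Theta(n^{\max(t,k)})$ bits. We then determine how memory trades against policy size. If $t\ge2$, states have at most a constant number $w$ of features, and the learner may use $b$ transitions, the optimal memory is $\Theta(n^{\min(k,\,w-\lfloor\log_t b\rfloor)})$ for $t\le b<t^w$ and $\Theta(\log n)$ for $b\ge t^w$. These bounds are unconditional, and the lower bounds need only two demonstrations.

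## 1 Introduction

Ideally, a robot taught by demonstration [AC+09] would keep a small policy, discard each demonstration after using it, and never forget what it was shown. Wareham [War22] formalized incremental LfD for reactive policies in two ways. With history, all earlier demonstrations are available and the new policy must agree with them. Without history, the new policy need only agree with the old policy and the new demonstration. He showed that both problems are intractable in terms of running time. This leaves open how much of the history is needed to obtain the guarantee of the first problem.

One approach to such questions, taken in the theory of continual learning, is to find some hypothesis class that forces large memory. Knoblauch and Diethe [KD26], correcting [KHD20], do this for learners that must output a member of the class, when histories can single out every subset of hypotheses. Chen, Papadimitriou and Peng [CPP22] prove the closest result to ours. They construct classes for which memory grows linearly with the number of tasks, whatever the representation of the output. Memory bounds are also known for regression updates [Xu27], for prediction from independent samples [BBS22], and for streaming Hitting Set [FK14, CC+15]. The last corresponds to single-feature triggers without negative demonstrations.

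A complementary approach is to fix a natural class and find the optimal memory for each kind of output. We do this for Wareham's policies, which for one action are the monotone $t$-term $k$-DNF formulas. To our knowledge, neither the tight bounds nor the trade-off between memory and formula size were known for this class. The low-dimensional instance of [CPP22] can be written as such a policy, and it then gives the exponent $\min(t-1,k)$ for recall. Reaching $\min(t,k)$ requires a new ingredient, and the trade-off requires a different construction.

We first review the tools of our analysis (Section 2) and formalize our problems (Section 3.1). We then prove lower bounds (Section 3.2) and give matching algorithms (Section 3.3). The main results are D, E and F, summarized in Table 2. Three proofs are deferred to an appendix. We end with a discussion (Section 4) and conclusions (Section 5).

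## 2 Memory Complexity Analysis

A *learner with $M\ge1$ bits of memory* has at most $2^M$ memory states and reads its input once. After each item, its new state is an arbitrary function of its old state, the item, and the item's position. Its output is a function of its final state and of the query, if there is one.

A *randomized learner* is a probability distribution over such learners, so random bits are free. It has *error $\delta$* if it fails with probability at most $\delta$ on each fixed admissible input. Learners are deterministic unless an error is mentioned.

Logarithms are binary unless a base is shown, $h$ is the binary entropy function, and distance between distributions means total variation distance. We use three standard lemmas. The first follows from the chain rule and Pinsker's inequality [CT06].

**Lemma 1.**

- (a) If $Y_1,\dots,Y_N$ are independent given $W$, and $Z$ takes at most $2^M$ values, then $\sum_i I(Y_i;Z\mid W)\le M$.
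- (b) If $Y$ is independent of $(W,W')$, then $I(Y;Z\mid W)\le I(Y;Z\mid W,W')$.
- (c) Let $Y$ be independent of $W$, with $I(Y;Z\mid W)\le\eta$. Then the law of $(Y,W,Z)$ is within $\sqrt{\eta/2}$ of the product of the laws of $Y$ and $(W,Z)$. Hence, if $Y$ is a uniform bit, the laws of $(W,Z)$ given $Y=0$ and given $Y=1$ are within $\sqrt{2\eta}$.

The second is the lower bound for the Index problem (see [KNR99]). This form follows from Lemma 1(a), Fano's inequality and the concavity of $h$.

**Lemma 2.** Let $y$ be uniform on $\{0,1\}^N$ and independent of $W$. Let $Z$ take at most $2^M$ values, and let $i$ be a uniform index independent of $(y,W,Z)$. If $y_i$ can be guessed from $(W,Z,i)$ with error at most $\delta\le1/2$, then $M\ge(1-h(\delta))N$.

A set of binary strings *shatters* a set of coordinates if it shows every pattern on them.

**Lemma 3** [Sau72]. If $\mathcal C\subseteq\{0,1\}^g$ shatters no $m$ coordinates, then $|\mathcal C|\le\sum_{i<m}\binom gi$. For $m\le g/5$ this is at most $2^{h(1/5)g}\le2^{3g/4}$.

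## 3 Case Study: Incremental LfD

### 3.1 Formalizing LfD with Limited Memory

We use the entities of [War22].

- *States*: A state is a subset of a feature-set $F$.
- *Demonstrations*: A demonstration is a sequence of pairs $(s,a)$, where $s$ is a state and $a$ belongs to an action-set $A$. It has type positive or negative, and its pairs inherit this type. A *history* is a sequence of demonstrations.
- *Policies*: A policy is a set of transitions $(X,a)$, where the *trigger* $X$ is a nonempty subset of $F$. Such an $a$-transition triggers on $s$ if $X\subseteq s$.

For a history and an action $a$, let $P_a$ be the set of states in positive pairs with action $a$. Let $N_a$ be the set of states in negative pairs with action $a$ or in positive pairs with another action. Call $X\subseteq F$ *safe for $a$* if no state in $N_a$ contains it. The two properties that we need from [War22] can then be stated as follows.

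- *Consistency*: A policy *covers* the history if, for every $a$, some $a$-transition triggers on each state in $P_a$. It is consistent if, in addition, each trigger is safe for its action.
- *Validity*: A policy is valid if no two transitions with different actions trigger on the same state of the history.

Consistency implies validity when $|A|\le2$. We call a history *realizable* if some valid and consistent *target* policy has at most $t$ transitions, each with a trigger of at most $k$ features. Our parameters are listed in Table 1.

| Parameter | Name in [War22] | Description |
|---|---|---|
| $n$ | $\lvert F\rvert$ | number of features |
| $w\le n$ | $f_{eap}$ | max. number of features in a demonstrated state |
| $t$ | $t$ | max. number of transitions in the target |
| $k$ | $f_t$ | max. size of a trigger in the target |
| $b\ge t$ | none | max. number of transitions in the output |

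*Table 1: Parameters for LfD with limited memory.*

In each of the following problems, the history is read once, one pair at a time.

**LfD with Recall** (LfDRec)
*Input*: A realizable history, followed by a query pair $(s,a)$ that occurred in it.
*Output*: The type with which $(s,a)$ occurred.

**LfD with a Budget** (LfDBud)
*Input*: A realizable history.
*Output*: A consistent policy with at most $b$ transitions and triggers of any size.

**Strict LfD** (LfDStr)
*Input*: A realizable history.
*Output*: A valid and consistent policy with at most $t$ transitions and triggers of size at most $k$.

LfDStr has the output of Wareham's batch problem. LfDRec is the easiest of the three, as any consistent policy answers its queries.

Unless stated otherwise, $t$, $k$, $A$, $\delta$ and $\varepsilon>0$ are fixed, implied constants may depend on them, and $n$ is large. Both $w$ and $b$ may vary with $n$. We write
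$$L=\log(2n/w)\qquad\text{and, for }t\ge2,\qquad j(w,b)=\min\bigl\{k,\ \max\{0,\ w-\lfloor\log_t b\rfloor\}\bigr\}.$$

### 3.2 Incremental LfD Needs Large Memory

The histories in this section have one action $a$ and two demonstrations. The bounds hold even if the learner sees a whole demonstration at once, since we examine its memory only at the end of a demonstration.

#### 3.2.1 Positive Demonstrations Are Hard to Compress

From [CPP22] we take the idea of presenting many rows of positive data, revealing the relevant row late, and testing the final memory with a query. There, a short message about a row is enough to help the learner. We need rows on which $o(w)$ bits do not help, although the hidden trigger has only $k$ features. We obtain them by mixing persistent symbols with noise. Similar mixtures appear in [BBS22], and our accounting of information follows the direct-sum method of [BJ+04].

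Let $U$ be a finite alphabet, and take $R$ rows. For each row $r$ independently, do the following.

1. Draw $\lambda_r\sim\mathrm{Bin}(m,1/2)$ and a uniform *secret* $\Gamma_r\in U^{\lambda_r}$.
2. Independently form $m$ words $x_{r,1},\dots,x_{r,m}\in U^m$. Each has $\Gamma_r$ written, in order, into a uniformly random set of $\lambda_r$ *secret positions*. Its other positions hold independent uniform symbols.

Now choose a row $r$, a word $x_{r,q}$ and a position $i$ uniformly. Let $K$ be the symbol at that position. Let $V$ consist of $r,q,i$ and the other $m-1$ symbols of the word. Let $\mu=1$ if the position is secret and $\mu=0$ otherwise. A single word is uniform and independent of its set of secret positions, which is also uniform. Hence $V$, $K$ and $\mu$ are independent, and $K$ and $\mu$ are uniform.

The following lemma is proved in the appendix.

**Lemma 4.** Let $Z$ be a function of the words that takes at most $2^M$ values. Given $\mu=1$, the law of $(V,K,Z)$ is within $3\sqrt{M/(Rm)}$ of a law $\mathcal Q$ under which $K$ is uniform and independent of $(V,Z)$.

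To turn words into states, take integers $g,m\ge1$ and $u\ge k$ with $g+t-1+u\le n$ and $g+km\le w$. Reserve $g+t-1$ *address* features and $u$ *payload* features. The rows are the $g$-sets of address features, and the symbols are the $k$-sets of payload features. Thus
$$R=\binom{g+t-1}{t-1},\qquad |U|=\binom uk,\qquad\text{and we put}\quad\kappa=\frac{k^2(m-1)}u .$$

The first demonstration is positive. For each word, it contains the union of the word's row and symbols. Let $Z$ be the memory state after this demonstration.

We condition the experiment on $\mu=1$. Let $B$ be the union of $r$ and the $m-1$ symbols in $V$, so that $B\cup K$ is a positive state. Let $p^*$ be the policy whose triggers are $K$ and the $t-1$ singletons of address features outside $r$.

Every positive state of another row contains one of these singletons. Every positive state of row $r$ contains $K$, because $K$ occurs in $\Gamma_r$. If $K\cap B=\emptyset$, then $p^*$ triggers on no state
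$$B\cup Y,\quad\text{where $Y$ is a set of payload features and }K\not\subseteq Y.\tag{1}$$
By a union bound, $K\cap B\neq\emptyset$ with probability at most $\kappa$. So if the second demonstration is negative and consists of states of the form (1), the history is realizable except with probability $\kappa$.

**Lemma 5.** If $\kappa\le1/100$, every learner for LfDRec with error $1/3$ has $M\ge10^{-4}\min\{Rm,|U|\}$.

**Proof:** Suppose not. Then $3\sqrt{M/(Rm)}<0.03$ and $|U|>10^4$.

Draw $y\in\{0,1\}^U$ uniformly subject to $y_K=1$. For each $Y\in U$, the negative demonstration contains $B\cup Y$ if $y_Y=0$, and $B$ otherwise. These states have the form (1). Put $\hat y_Y=1$ if the learner answers "positive" to the query $(B\cup Y,a)$, and $\hat y_Y=0$ otherwise. For an independent uniform $Y\in U$, let
$$e_+=\Pr[\hat y_K=0],\qquad e_-=\Pr[y_Y=0,\ \hat y_Y=1].$$
The error guarantee gives $e_+\le1/3+\kappa$. As $\Pr[y_Y=0]\le1/2$, it also gives $e_-\le1/6+\kappa$. We can therefore fix the learner's random choices so that $e_+/2+e_-\le1/3+0.015$.

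Now draw $(V,K,Z)$ from $\mathcal Q$ instead, and run the rest of the experiment unchanged. By Lemma 4, the new values satisfy $e_+/2+e_-\le1/3+0.06$. Moreover, $(K,y)$ is now independent of $(V,Z)$.

Finally, keep this law of $(V,Z)$ but let $y$ be independent and fully uniform. The law of $(Y,y)$ given $y_Y=1$ is the previous law of $(K,y)$, so $\Pr[y_Y=1,\hat y_Y=0]=e_+/2$. The previous law of $y$ had density $2|y|/|U|$ relative to the uniform law, where $|y|$ is the number of ones. By Cauchy–Schwarz, the two laws are within $\frac12|U|^{-1/2}<0.005$. Hence $\Pr[y_Y=0,\hat y_Y=1]\le e_-+0.005$.

Altogether, $\Pr[\hat y_Y\ne y_Y]<0.4$. Since $\hat y$ is determined by $V$ and the final memory state, Lemma 2 gives $M\ge(1-h(0.4))|U|>0.02\,|U|$, a contradiction. ∎

**Lemma 6.** Every learner for LfDBud with error $\delta$ satisfies
$$1-\delta\le\kappa+b/|U|+3\sqrt{M/(Rm)}.$$

**Proof:** Let the negative demonstration contain $B\cup Y$ for every $(k-1)$-set $Y$ of payload features. Fix the learner's random choices so that, with probability at least $1-\delta-\kappa$, the output is consistent and $K\cap B=\emptyset$.

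In that event, some $a$-transition has a trigger $X\subseteq B\cup K$. For each $f\in K$, the state $B\cup(K\setminus\{f\})$ is negative, so $f\in X$. Thus $K=X\setminus B$.

The list of all sets $X\setminus B$, over the triggers $X$ of the output, has at most $b$ entries and is determined by $(V,Z)$. Under $\mathcal Q$ it contains $K$ with probability at most $b/|U|$. Lemma 4 completes the proof. ∎

**Result A**:

- (a) LfDRec with error $1/3$ needs $\Omega(\min\{w^t,n^k\})$ bits.
- (b) If $b\le(1-\delta-\varepsilon)\binom nk$, then LfDBud with error $\delta$ needs $\Omega(w^t)$ bits.

**Proof:** Take $g=m=\lfloor\gamma w\rfloor$ and $u=n-g-t+1$, for a small constant $\gamma>0$. If $m=0$, then $w$ is bounded and both claims follow from $M\ge1$. Otherwise $Rm=\Omega(w^t)$. For small enough $\gamma$ we have $g+km\le w$, $\kappa\le\min\{1/100,\varepsilon/4\}$ and $\binom nk\le(1+\varepsilon/4)|U|$. Part (a) follows from Lemma 5. For part (b), Lemma 6 gives $3\sqrt{M/(Rm)}\ge\varepsilon/2$. ∎

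These histories contain only $O(w^t+n^k)$ pairs. The case $m=1$ of the construction is essentially the low-dimensional instance of [CPP22].

#### 3.2.2 Negative Demonstrations Are Also Hard to Compress

Our second construction presents the negative demonstration first. The positive demonstration then offers $m$ natural ways to generalize, only one of which is safe. A small policy cannot hedge among all of them.

Let $1\le j\le k$, and now put $g=\lfloor n/(4t)\rfloor$. Let $m\le g/5$ satisfy $j-1+m\le w$. Reserve $\lfloor n/2\rfloor$ *core* features, and call each $(j-1)$-set of them a *core*. Let $R$ be the number of cores, so that $Rg=\Omega(n^j)$. From the other features form disjoint *groups* $G_{i,0},G_{i,1}$ for $1\le i\le g$, each of size $t$.

Let $z$ assign a bit $z_{C,i}$ to every core $C$ and index $i$. Call $G_{i,z_{C,i}}$ *blocked for $C$*. The negative demonstration contains

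- every state with at most $w$ features and fewer than $j-1$ core features, and
- every state $C\cup Y$, where $C$ is a core and $Y$ consists of at most $m$ features from groups blocked for $C$.

The positive demonstration is specified by a core $C$, a set $E$ of $m$ indices, and a string $\sigma\in\{0,1\}^E$. It contains the $t^m$ states formed by adding to $C$ one feature from each group $G_{i,\sigma_i}$ with $i\in E$.

Suppose that $\sigma$ differs from $(z_{C,i})_{i\in E}$ at exactly one index $i^*$. Then the history is realizable. The $t$ triggers $C\cup\{f\}$ with $f\in G_{i^*,\sigma_{i^*}}$ have size $j$, cover the positive states, and lie in no negative state.

**Lemma 7.** Consider a learner that outputs consistent policies, and suppose that either

1. $t\ge2$, its policies have at most $b$ transitions, and $\ell=\lfloor\log_tb\rfloor$; or
2. $j=k$, its triggers have at most $k$ features, and $\ell=1$.

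If the learner is deterministic and $\ell<m$, then $M\ge Rg/4$. If it has error $\delta<1-\ell/m$, then $M\ge\frac25(1-\delta-\ell/m)^2Rg$.

**Proof:** Among the output transitions that trigger on a positive state, choose by a fixed rule one whose trigger $X$ meets the fewest groups. Let $J\subseteq E$ index those groups. If there is no such transition, or if $|J|>\ell$, put $J=\emptyset$ instead. We claim that $i^*\in J$ whenever the output is correct.

In case 1, some transition triggers on at least $t^m/b$ positive states. A trigger that lies in a positive state and meets $l$ groups lies in exactly $t^{m-l}$ positive states. Hence $X$ meets at most $\ell$ groups. In case 2, $X$ contains $C$, as otherwise $X$ would itself be a negative state. So $X$ meets at most one group.

In both cases, if $X$ missed $G_{i^*,\sigma_{i^*}}$, it would lie in a negative state of the second kind. This proves the claim.

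Let the learner be deterministic, and let $\mathcal C$ be the set of assignments $z$ that lead to one given memory state. Suppose that $\mathcal C$ shatters $\{C\}\times E$ for some core $C$ and $m$-set $E$. Present the positive demonstration with $\sigma=0$. The resulting set $J$ is the same for all $z\in\mathcal C$. Each $i\in E$ equals $i^*$ for some $z\in\mathcal C$, so $J=E$. This contradicts $|J|\le\ell<m$.

Applying Lemma 3 to each core gives $|\mathcal C|\le2^{3Rg/4}$. There are therefore at least $2^{Rg/4}$ memory states. The randomized case is proved in the appendix. ∎

**Result B**:

- (a) Let $t\ge2$, $w\le n/(20t)$ and $j=j(w,b)\ge1$. Then LfDBud needs $\Omega(n^j)$ bits. For constant $w$, this also holds with any error $\delta<1/w$.
- (b) If $t\ge2$, $w=n$ and $b\le2^{n/(50t)}$, then LfDBud with error $1/3$ needs $\Omega(n^k)$ bits.
- (c) If $w>k$, then producing a consistent policy with triggers of size at most $k$ needs $\Omega(n^k)$ bits, even with error $1/3$ and any number of transitions.

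**Proof:** Apply Lemma 7. For (a), take $m=w-j+1$, so that $\ell<m\le w\le g/5$ and $1-\ell/m\ge1/w$. For (b), take $j=k$ and $m=\lfloor g/5\rfloor$, so that $\ell\le m/2$. For (c), take $j=k$ and $m=2$. ∎

Part (c) applies directly to learners without history in the sense of [War22], whose only memory is their policy.

**Result C**: Let $w>k$. Suppose that a learner keeps only a policy with triggers of size at most $k$, and that this policy is always consistent with the realizable history read so far. In the worst case it needs $\Theta(n^k)$ transitions, even if $t=1$ and any number of changes per update is allowed.

**Proof:** There are $D=\Theta(n^k)$ possible transitions. A learner using at most $\beta D$ of them at a time, with $\beta\le1/2$, has at most $2^{h(\beta)D}$ memory states. By Result B(c), $\beta$ is bounded away from zero. Conversely, Valiant's elimination algorithm [Val84] starts with all $D$ transitions and deletes those that become unsafe. It never deletes a target transition, so its policy stays consistent. ∎

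### 3.3 What Must a Learner Remember?

Our algorithms use two summaries of the history.

The *table of order $j$* records, for each action $a$ and each nonempty set $X$ of at most $j$ features, whether $X$ is safe for $a$ and whether $X$ lies in a state of $P_a$. It takes $O(n^j)$ bits and is easily updated.

The *hitting family* $H_a$ consists of the inclusion-minimal sets of at most $t$ features that meet every state in $P_a$. It is the $t$-CNF hypothesis of Pitt and Valiant [PV88]. We maintain it by Berge's procedure [Ber89] and bound it by the usual search tree for Hitting Set [DF99].

**Lemma 8.**

- (a) $H_a$ can be maintained in $O(w^tL)$ bits.
- (b) Let $X_1,\dots,X_l$ be triggers, with $l\le t$. From $H_a$ one can decide whether every state in $P_a$ contains some $X_i$.
- (c) Every state in $P_a$ meets all members of $H_a$. In a realizable history, every set that meets all members of $H_a$ is safe for $a$.

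**Proof:** *Part (a)*: Initially $H_a=\{\emptyset\}$. When $s$ enters $P_a$, replace each member $S$ that misses $s$ by the sets $S\cup\{f\}$ with $f\in s$. Then discard the sets that are too large or not minimal.

To bound the size, grow a tree from $\emptyset$. At a node that misses some state of $P_a$, branch on the features of one such state. Every member of $H_a$ of size $i$ is a node at depth $i$, so there are at most $w^i$ such members. There are at most $(en^i/w^i)^{w^i}$ families of at most $w^i$ sets of size $i$. Summing the logarithms over $i\le t$ gives the bound.

*Part (b)*: The condition holds if and only if every set $S$ of at most $t$ features that meets all the $X_i$ contains a member of $H_a$. Indeed, if the condition holds, such an $S$ meets every state in $P_a$. If it fails at a state $s$, choose one feature from each $X_i\setminus s$. The resulting set $S$ misses $s$, so it contains no member of $H_a$.

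*Part (c)*: The first claim is immediate. Suppose that $X$ contains no trigger of an $a$-transition of the target. Choose a feature outside $X$ from each such trigger. These features meet every state in $P_a$, so they include a member of $H_a$, and $X$ misses this member. Thus a set that meets all members contains one of these triggers, and it is safe because that trigger is. ∎

The next algorithm matches Result B(a). It checks short triggers against the table. It cannot check long ones, so it extends them until they are certain to be safe.

**Lemma 9.** For $t\ge2$, LfDBud can be solved with $O(w^tL+n^j)$ bits, where $j=j(w,b)$.

**Proof:** Keep the hitting families and the table of order $j$. At the end, search for a policy $p_0$ such that

- $p_0$ has at most $t$ transitions, with triggers of size at most $k$;
- $p_0$ covers the history; and
- each trigger of size at most $j$ is safe for its action.

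These conditions can be tested using Lemma 8(b) and the table, and the target satisfies them. If $j=k$, then $p_0$ is consistent, and we output it.

Otherwise $w-\lfloor\log_tb\rfloor\le j\le w-1$. Keep the transitions of $p_0$ whose triggers have size at most $j$. For every other transition $(X,a)$, grow a tree with root $X$, treating each node $Y$ by the first rule that applies.

1. If $|Y|>w$, discard $Y$.
2. If $Y$ meets all members of $H_a$, output the transition $(Y,a)$.
3. Choose $S\in H_a$ disjoint from $Y$, and give $Y$ the children $Y\cup\{f\}$ for $f\in S$.

All output triggers are safe, by Lemma 8(c). Suppose that $X\subseteq s\in P_a$. Since $s$ meets each chosen $S$, some path from the root to a leaf stays inside $s$. As $|s|\le w$, this leaf is output. The resulting policy is therefore consistent.

Since $|X|\ge j+1$, output leaves have depth at most $w-j-1$. Each transition of $p_0$ thus contributes at most $t^{w-j-1}$ transitions, for a total of at most $t^{w-j}\le b$. ∎

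**Lemma 10.** If $b\ge\binom nk$, then LfDBud can be solved with $O(n^k)$ bits.

**Proof:** Keep the table of order $k$. Call $(X,a)$ a candidate if $1\le|X|\le k$, $X$ is safe for $a$, and $X$ lies in a state of $P_a$. The candidates cover the history, as they include every target transition that triggers on a positive state.

If $(X,a)$ and $(X',a')$ are candidates with $X'\subseteq X$, then $X'$ lies in a state of $P_a$, which forces $a'=a$. Hence the candidates with inclusion-minimal triggers form a consistent policy. Their triggers are distinct and form an antichain of sets of size at most $k\le n/2$. Every antichain satisfies $\sum_X1/\binom n{|X|}\le1$ [Lub66], so there are at most $\binom nk$ of them. ∎

**Result D**: The optimal memory for LfDRec with error $1/3$ is $\Theta(\min\{w^t,n^k\})$. Deterministically, $O(\min\{w^tL,n^k\})$ bits suffice. In particular, for $w=n$ both optima are $\Theta(n^{\min(t,k)})$.

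**Proof:** The lower bound is Result A(a), and Lemma 10 gives $O(n^k)$. For $O(w^tL)$, answer "positive" exactly when $s$ meets all members of $H_a$. This is correct by Lemma 8(c).

To remove the factor $L$, we hash as in color-coding [AYZ95]. Choose a uniformly random map $\varphi:F\to\{1,\dots,3tw\}$, and run the last algorithm on the images of the states. By Lemma 8(a) this takes $O(w^t)$ bits. Positive pairs are always answered correctly.

For a negative pair $(s,a)$, choose a feature outside $s$ from the trigger of each $a$-transition of the target, and call the resulting set $S$. Then $\varphi(S)$ contains a member of the stored family. It meets $\varphi(s)$ with probability at most $tw/(3tw)=1/3$. ∎

**Result E**: Let $t\ge2$ and $j=j(w,b)$, and let $M^*$ be the optimal memory for LfDBud.

- (a) If $w$ is constant, then $M^*=\Theta(n^j)$ for $b<t^w$, and $M^*=\Theta(\log n)$ for $b\ge t^w$.
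- (b) If $w=n$, then
$$M^*=\begin{cases}\Theta(n^{\max(t,k)})&\text{for }t\le b\le(1-\varepsilon)\binom nk,\\ \Theta(n^k)&\text{for }\binom nk\le b\le2^{n/(50t)},\\ \Theta(n^{\min(t,k)})&\text{for }b\ge t^n.\end{cases}$$
- (c) For all $w\le n/(20t)$, within a factor $O(L)$,
$$M^*\approx\begin{cases}w^t+n^j&\text{for }b\le(1-\varepsilon)\binom nk,\\ \min\{n^k,\ w^t+n^j\}&\text{for }b\ge\binom nk.\end{cases}$$

**Proof:** All upper bounds follow from Lemmas 9 and 10. Result A gives the lower bound $\Omega(\min\{w^t,n^k\})$ for every $b$, and $\Omega(w^t)$ for $b\le(1-\varepsilon)\binom nk$. Result B gives $\Omega(n^j)$ in parts (a) and (c), and $\Omega(n^k)$ in the first two cases of part (b). Taking maxima proves every lower bound except $\Omega(\log n)$.

For that bound, make one singleton state positive and all other singletons negative. No policy is consistent with two of these $n$ histories, so there are at least $n$ final memory states. ∎

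For LfDStr we must also consider validity. With three actions, validity constrains pairs of triggers, and this doubles an exponent. The following result is proved in the appendix.

**Result F**: If $|A|\le2$ and $w>k$, the optimal memory for LfDStr is $\Omega(w^t+n^k)$ and $O(w^tL+n^k)$. If $|A|\ge3$, $t\ge2$ and $w\ge2k$, it is $\Omega(w^t+n^{2k})$ and $O(w^tL+n^{2k})$. The lower bounds also hold with error $1/3$.

| Problem | Unrestricted states ($w=n$) | Constant $w\ge2k$ |
|---|---|---|
| LfDRec | $n^{\min(t,k)}$ | $O(\log n)$ |
| LfDBud, $t\le b<t^w$ | see Result E(b) | $n^{\min(k,\,w-\lfloor\log_tb\rfloor)}$ |
| LfDBud, $b\ge t^w$ | $n^{\min(t,k)}$ | $\log n$ |
| LfDStr, $\lvert A\rvert\le2$ | $n^{\max(t,k)}$ | $n^k$ |
| LfDStr, $\lvert A\rvert\ge3$ | $n^{\max(t,2k)}$ | $n^{2k}$ |

*Table 2: Optimal deterministic memory for $t\ge2$. Entries without $O(\cdot)$ are tight up to constant factors.*

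Finally, let $t$ and $k$ vary, and let $\#d$ be the number of demonstrations. Say that a problem has *fixed-parameter memory* relative to a parameter-set if a function of those parameters times a fixed polynomial in $n$ bounds its memory. The next result is an unconditional counterpart of the intractability maps of [War22].

**Result G**: Relative to a subset of $\{t,k,w,\#d\}$, LfDRec has fixed-parameter memory if and only if the subset contains both $t$ and $w$. LfDStr has fixed-parameter memory relative to no such subset.

**Proof:** The upper bound follows from Result D. It remains to show that $\Omega(n^k)$ bits can be needed, for every fixed $k$, while the chosen parameters stay fixed.

If $w$ is not a parameter, use Result A(a) with $t=k$ and $w=n$. If $t$ is not a parameter, use Lemma 5, whose constant is absolute, with $g=k$, $m=1$, $w=2k$, $t=\lfloor n/2\rfloor$ and $u=n-k-t+1$. Then $\kappa=0$, and both $R$ and $|U|$ are $\Omega(n^k)$. For LfDStr, use Result B(c) with $t=1$ and $w=k+1$. In all three cases $\#d=2$. ∎

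## 4 Discussion

What do these results mean for a learner that discards its history? Its cost depends on whether it must only avoid forgetting or must also keep its policy small. For recall, either of our two summaries suffices, so the learner pays for the cheaper one. For a policy within the teacher's limits, it pays for both. Result C shows that a small policy cannot itself serve as the memory.

The value of a larger budget depends on the environment. With unrestricted states and $t>k$, raising the budget from $t$ to $0.99\binom nk$ saves at most a constant factor. At $\binom nk$, the memory drops from order $n^t$ to order $n^k$.

With sparse states, a modest budget helps greatly. For $t=2$, $k=3$ and $w=5$, budgets of 7, 8, 16 and 32 transitions need memory of order $n^3$, $n^2$, $n$ and $\log n$, respectively. By Result B(c), these savings require triggers longer than the teacher's.

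Our analysis has limits. It assumes realizable histories in worst-case order, and the demonstrations used in the lower bounds are long. A factor $L$ remains between some of our bounds for intermediate $w$. For $w=n$, we have not determined the memory for budgets between $2^{n/(50t)}$ and $t^n$ when $t<k$. For randomized learners, the exact thresholds of Result B(a) are proved only for error below $1/w$.

## 5 Conclusions

We have determined how much memory incremental LfD needs in order not to forget, up to constant factors for both unrestricted and sparse states. In the first setting, recall has exponent $\min(t,k)$, and strict learning with at most two actions has exponent $\max(t,k)$. In the second, once the budget reaches $t^{w-k}$, each further factor $t$ lowers the exponent by one, until the memory is logarithmic.

Natural next steps are to close the gaps listed above, to allow a few passes over the history, and to allow a small number of mistaken demonstrations. It would also be of interest to know whether decision lists and policies with internal states obey a similar exact trade-off.

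## References

[AC+09] B. Argall, S. Chernova, M. Veloso and B. Browning. A survey of robot learning from demonstration. *Robotics and Autonomous Systems* 57, 2009.

[AYZ95] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM* 42, 1995.

[BBS22] G. Brown, M. Bun and A. Smith. Strong memory lower bounds for learning natural models. *COLT*, 2022. arXiv:2206.04743.

[Ber89] C. Berge. *Hypergraphs*. North-Holland, 1989.

[BJ+04] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 2004.

[CC+15] R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi, A. McGregor, M. Monemizadeh and S. Vorotnikova. Kernelization via sampling with applications to dynamic graph streams. arXiv:1505.01731.

[CPP22] X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022. arXiv:2204.10830.

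[CT06] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[DF99] R. Downey and M. Fellows. *Parameterized Complexity*. Springer, 1999.

[FK14] S. Fafianie and S. Kratsch. Streaming kernelization. arXiv:1405.1356.

[KD26] J. Knoblauch and T. Diethe. Optimal continual learning, revisited. arXiv:2612.28835.

[KHD20] J. Knoblauch, H. Husain and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

[KNR99] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity* 8, 1999.

[Lub66] D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory* 1, 1966.

[PV88] L. Pitt and L. Valiant. Computational limitations on learning from examples. *J. ACM* 35, 1988.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972.

[Val84] L. Valiant. A theory of the learnable. *Comm. ACM* 27, 1984.

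[War22] T. Wareham. Exploring viable algorithmic options for Learning from Demonstration (LfD): A parameterized complexity approach. arXiv:2205.04989.

[Xu27] P. Xu. Information required to preserve past learning. arXiv:2612.50215.

## Appendix A: Proofs of Results

**Proof of Lemma 4:** Put $\eta=M/(Rm)$. Let $\mathcal P_0$ and $\mathcal P_1$ be the laws of $(V,K,Z)$ given $\mu=0$ and $\mu=1$, respectively.

We first show that $Z$ barely distinguishes secret positions from the others. Let $\mu_{r,q,i}$ indicate that position $i$ of $x_{r,q}$ is secret. For fixed $q$, these $Rm$ indicators are independent uniform bits, and they are independent of $\mathbf x_q=(x_{r,q})_r$. By Lemma 1(b) and (a),
$$\sum_{r,i}I(\mu_{r,q,i};Z\mid x_{r,q})\le\sum_{r,i}I(\mu_{r,q,i};Z\mid\mathbf x_q)\le M.$$
Averaging gives $I(\mu;Z\mid V,K)\le\eta$. By Lemma 1(c), $\mathcal P_1$ is within $\sqrt{2\eta}$ of $\mathcal P_0$.

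We next show that $Z$ says little about a symbol in a non-secret position. Let $W$ consist of all the secrets and all the sets of secret positions. The $Rm$ words are independent given $W$, so $\sum_{r,q}I(x_{r,q};Z\mid W)\le M$. By the chain rule and averaging, $I(K;Z\mid V,W)\le\eta$.

The event $\mu=0$ is determined by $(V,W)$ and has probability $1/2$. Given this event, $K$ is uniform and independent of $(V,W)$. Hence, by Lemma 1(b),
$$I(K;Z\mid V,\mu=0)\le I(K;Z\mid V,W,\mu=0)\le2\eta.$$
By Lemma 1(c), $\mathcal P_0$ is within $\sqrt\eta$ of the law $\mathcal Q$ that draws $(V,Z)$ from $\mathcal P_0$ and draws $K$ uniformly and independently. Since $\sqrt2+1<3$, the lemma follows. ∎

**Proof of Lemma 7, randomized case:** Draw $z$, the core $C$, an ordering $i_1,\dots,i_g$ of the indices, and $\nu\in\{1,\dots,m\}$ uniformly and independently. Let $E=\{i_1,\dots,i_m\}$. Obtain $\sigma$ from $(z_{C,i})_{i\in E}$ by flipping the bit at $i^*=i_\nu$. Fix the learner's random choices so that it fails with probability at most $\delta$ on this distribution. By the claim in the main text, $\Pr[i_\nu\in J]\ge1-\delta$.

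Let $Z$ be the memory state after the negative demonstration, and put
$$\alpha_l=I\bigl(z_{C,i_l};Z\ \big|\ C,\,i_1,\dots,i_l,\,z_{C,i_1},\dots,z_{C,i_{l-1}}\bigr).$$
By the chain rule, $\sum_l\alpha_l$ is the average over the cores of the information that $Z$ carries about that core's $g$ bits. By Lemma 1(a), this is at most $M/R$. Lemma 1(b) and the symmetry of the ordering give $\alpha_1\le\dots\le\alpha_g$. Therefore
$$\alpha_m\le\frac M{R(g-m+1)}\le\frac{5M}{4Rg}.$$

Fix any value of $\nu$. By symmetry and Lemma 1(c), the law of $(C,i_1,\dots,i_m,\sigma,Z)$ is within $\sqrt{2\alpha_m}$ of the law obtained when no bit is flipped. This tuple determines $J$. When no bit is flipped, the tuple is independent of $\nu$, so $i_\nu\in J$ with probability at most $\ell/m$. Hence
$$1-\delta\le\frac\ell m+\sqrt{\frac{5M}{2Rg}},$$
which rearranges to the stated bound. ∎

**Proof of Result F:** For the upper bounds, keep the hitting families and the table of order $k$, or of order $2k$ if $|A|\ge3$. Search through all policies of the permitted size. Consistency can be tested using Lemma 8(b) and the table, and it implies validity when $|A|\le2$. In general, a policy is invalid exactly when it has transitions $(X,a)$ and $(X',a')$ with $a\ne a'$ such that $X\cup X'$ lies in a state of the history. The table of order $2k$ decides this.

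The lower bounds $\Omega(w^t)$ and $\Omega(n^k)$ follow from Results A(b) and B(c). It remains to prove $\Omega(n^{2k})$ using three actions $a_1,a_2,a_3$.

Take disjoint feature-sets $F_1,F_2,F_3$ of size $\lfloor n/3\rfloor$, and form $\lfloor n/6\rfloor$ disjoint pairs $\{f_{i,0},f_{i,1}\}$ in $F_3$. Consider the triples $(X,C,i)$ in which $X$ is a $k$-subset of $F_1$ and $C$ is a $(k-1)$-subset of $F_2$. There are $\Omega(n^{2k})$ of them. Give each an independent uniform bit $z_{X,C,i}$. The first demonstration is negative and contains all the pairs $(X\cup C\cup\{f_{i,z_{X,C,i}}\},a_3)$.

Now choose a triple $(X,C,i)$ uniformly, and put $s=C\cup\{f_{i,0},f_{i,1}\}$. Present

- the positive pairs $(X,a_1)$ and $(s,a_2)$;
- the negative pairs $(X\setminus\{f\},a_1)$ for $f\in X$; and
- the negative pairs $(C,a_2)$ and $(s\setminus\{f\},a_2)$ for $f\in C$.

A consistent policy with triggers of size at most $k$ must contain $(X,a_1)$ and also $(C\cup\{f_{i,\beta}\},a_2)$ for some $\beta$. Validity forces $\beta=1-z_{X,C,i}$.

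Conversely, for this $\beta$ these two transitions form a consistent policy. It is valid because no state of the history contains $X\cup C\cup\{f_{i,\beta}\}$. The history is thus realizable, and every correct output reveals $z_{X,C,i}$. Lemma 2, applied to the memory state after the first demonstration, gives $M=\Omega(n^{2k})$. ∎
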